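# Sparse Online Learning in One Pass: Optimal Speedups from Quantum Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lim, Qiu, Rebentrost and Wang (2024) gave a quantum algorithm for sparse online linear learning that takes time $\tilde O(T^{3/2}\sqrt d)$ per example, for $T$ examples in dimension $d$. It needs access to every past example, and they asked whether the trade-off between $T$ and $d$ is avoidable. We consider learners that can query an example only during its own round. By keeping the sum of the gradients in quantum memory, we obtain regret $O(1/\sqrt T)$ against adaptive adversaries in time $\tilde O(\min\{d,\sqrt{d+T}\})$ per example. For the class of Lipschitz convex losses this is optimal for all $T$ and $d$, even among learners that keep the past. For logistic regression and least squares with bounded features, we learn explicit weights in optimal time $\tilde O(1+d/\sqrt T)$ per example. The quantum memory is necessary. At $T=d^2$, our learner uses $\tilde O(d)$ qubits and $\operatorname{polylog}(d)$ queries per example, while any learner that carries $o(d/\log^2 d)$ qubits between examples needs $\Omega(d)$, whatever its classical memory.

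## 1 Introduction

Logistic regression, the support vector machine (SVM) and least squares all fit a linear predictor $x\mapsto\langle w,x\rangle$ on $\mathbb R^d$. They differ in the loss $h(z,y)$ charged for predicting $z$ when the label is $y$. The first two use $\ln(1+e^{-yz})$ and $(1-yz)^+$ with $y\in\{\pm1\}$, and the third uses $(z-y)^2$ with $y\in[-1,1]$. An additional penalty $g\|w\|_1$ encourages sparse solutions.

**The online learning framework.** In round $t=1,\dots,T$, the learner holds weights $w^{(t)}$, is given access to an example $x^{(t)}$, announces a prediction $\tilde y^{(t)}$, and is told the label $y^{(t)}$. An adversary picks $(x^{(t)},y^{(t)})$ at the start of the round, knowing the earlier predictions. Write $h_t(z)=h(z,y^{(t)})$ and $L_t(w)=h_t(\langle w,x^{(t)}\rangle)+g\|w\|_1$. One can judge either the predictions or the weights:

$$\mathit{Regret}_{\rm pred}=\frac1T\sum_t\Big[h_t(\tilde y^{(t)})+g\|w^{(t)}\|_1\Big]-\min_{\|u\|_2\le1}\frac1T\sum_tL_t(u),$$

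$$\mathit{Regret}_{\rm wt}=\frac1T\sum_tL_t(w^{(t)})-\min_{\|u\|_2\le1}\frac1T\sum_tL_t(u).$$

**Assumption 1.** The loss is convex in $z$, and $g\in[0,1]$. The examples satisfy $\|x^{(t)}\|_2\le1$ and $\|x^{(t)}\|_\infty\le\mu$ for a known $\mu\in[d^{-1/2},1]$.

Taking $\mu=1$ imposes no restriction. We speak of *bounded features* when $\mu=\tilde O(d^{-1/2})$, as for normalized $\pm1$ features.

Langford, Li and Zhang [LLZ09] achieve regret $O(1/\sqrt T)$ in time $O(d)$ per example. Lim, Qiu, Rebentrost and Wang [LQRW24] quantized their method, with total time $\tilde O(T^{5/2}\sqrt d)$, and asked whether the loss in $T$ is necessary. Their algorithm recomputes each weight from all earlier examples, so the entire stream must stay available in superposition.

This raises a more basic question: is there any speedup when examples disappear after their round? A gradient step changes $d$ numbers, and a learner that made $o(d)$ queries to a vanished example does not know what the step was.

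**Main contribution.** We show that a learner can take the step without knowing it, and that this requires quantum memory. Table 1 summarizes the results.

*Table 1: Cost per example for regret $O(1/\sqrt T)$. The classical algorithm costs $O(d)$ in every row.*

| Task | [LQRW24], all past examples | This work, one pass | Lower bounds (this work) |
|---|---|---|---|
| Predictions: SVM and all Lipschitz losses | $\tilde O(T^{3/2}\sqrt d)$ (SVM) | $\tilde O(\min\{d,\sqrt{d+T}\})$ | Matching for the absolute loss |
| Predictions: logistic regression, least squares | $\tilde O(T^{3/2}\sqrt d)$ | $\tilde O(\sqrt d+T^{1/4})$ | $\Omega(d)$ without quantum memory (least squares, $T=\Theta(d^2)$) |
| Explicit weights of norm $O(1)$: logistic regression, least squares, bounded features | – | $\tilde O(1+d/\sqrt T)$ | For $T\le d^2$: $\Omega(d/\sqrt T)$ always, and $\Omega(d)$ with $o(d/\log^2T)$ qubits |

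The first row answers the question of [LQRW24]. The total time is $\tilde O(T\sqrt d)$ whenever $d\ge T$, and there is a speedup as soon as $d\gg\sqrt T$. The last row separates quantum from classical memory exponentially in the cost per example, although both learners make quantum queries to the same classical data. At $T=d^2$ the total costs are $\tilde O(d^2)$ and $\Omega(d^3)$.

Our regret bounds hold in expectation and use the full $\ell_1$ penalty, which is the case $\theta=\infty$ of [LLZ09]. For $d>T$ and $0<g<1/\sqrt T$, the prediction bound has an extra term that matters only for comparators with more than $T$ nonzero entries; see (2). The time bounds assume quantum random-access gates. The query bounds do not.

**Techniques.** We store the accumulated negative gradient $V$ as the position of a wave packet in $\mathbb R^d$. Adding $x$ to $V$ is multiplication by $e^{-i\langle x,P\rangle}$, where $P$ is the momentum. This phase can be applied with about $\|P\|_2$ queries to $x$, plus a term depending on $\mu$. A prediction is a noisy measurement of one function of $V$. Since only positions are measured, the observed statistics are those of a classical algorithm with *exact* updates and a random starting point. In particular, no gradient estimation error builds up.

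The price of measuring is growth of the momentum, which makes later updates more expensive. We control this growth coordinate by coordinate, using a supermartingale obtained by analytic continuation of the wave function.

For the memory lower bound, we bound the Fisher information in the learner's classical record. Polynomial degree controls the contribution of individual rounds. Any excess comes from correlations between different time intervals. These must pass through the quantum memory, where a matrix Khintchine argument limits them.

**Applications.** For i.i.d. examples, stopping at a uniformly random round turns $\mathit{Regret}_{\rm wt}$ into expected excess risk. With bounded features, we thus reach excess risk $\epsilon$ for penalized logistic regression or least squares in one pass over $O(1/\epsilon^2)$ examples, making $\tilde O(1+\epsilon d)$ queries to each.

## 2 Related Work

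Classical learning from few attributes per example was studied by Cesa-Bianchi, Shalev-Shwartz and Shamir [CSS11]. Hazan and Koren [HK12] showed that ridge regression needs $\tilde\Theta(d/\epsilon^2)$ attributes in total. The classical method underlying ours is Xiao's regularized dual averaging [Xia10].

Quantum algorithms with entry access to stored data include [LCW19, CdW23, LQRW24]. Chen and de Wolf [CdW23] proved an $\Omega(d/\epsilon)$ quantum lower bound for ridge regression, and Theorem 6.1(ii) is a variant of it. He et al. [HYZL20] obtain optimal online regret from few quantum evaluations of the loss. In our model, a single accurate evaluation already takes many queries.

Encoding a vector in a linear phase goes back to Jordan [Jor05], and was developed in [GAW19, CHJ22]. Splitting a random variable into dyadic scales is standard in quantum mean estimation [Hei02, Mon15]. The closest idea to our algorithm is due to Verdon, Pye and Broughton [VPB18], who keep parameters in quantum registers and accumulate phase kicks from successive data points. They do not address entry-query complexity or regret. Our readout is a von Neumann pointer measurement, used as in back-action evasion [CTD+80]. Aaronson and Rothblum [AR19] also use added noise to limit disturbance.

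Zhao et al. [ZZN+26] accumulate rotations from streaming classical samples and obtain exponential savings in *space*. Our savings are in how much of each example is queried, and our lower bound allows unlimited classical space. Separations between learning with and without quantum memory are known for quantum data [CCHL21]. Bounding the trace of the Fisher information under a resource constraint follows the approach of [BHÖ20].

## 3 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean or $L^2$ norm and $e_j$ for the standard basis vectors. We assume $d,T\ge2$, and $\tilde O$ hides powers of $\log(dT)$. Let $\ell=\lceil K\log(dT)\rceil$ for a large constant $K$. A quantity is *negligible* if it is at most $(dT\ell)^ce^{-\ell/c}$ for a constant $c$ independent of $K$. The letter $\xi$ denotes a fresh standard logistic variable, so $\Pr[\xi\le z]=1/(1+e^{-z})$. Its density is $\chi^2$, where $\chi(z)=\frac12\operatorname{sech}(z/2)$.

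**Quantum computational model.** Time counts queries, elementary gates and random-access gates. A random-access gate swaps a work qubit with the memory qubit named by an address register. As in [LQRW24], we ignore rounding in ordinary arithmetic, but we treat the discretization of our wave packet explicitly. A unitary $U$ *block-encodes* $H$ if $\langle\bar0|U|\bar0\rangle=H$, where $|\bar0\rangle$ is the zero state of its ancillas.

**Fact 1** ([GSLW19]).

(i) Suppose the flagged component of $U|\bar0\rangle$ is $v$, and $\gamma>1$ satisfies $\gamma\|v\|\le1/2$. A circuit with $O(\gamma\log(\gamma/\epsilon))$ calls to $U^{\pm1}$ has flagged component within $\epsilon$ of $\gamma v$.

(ii) If $U$ block-encodes a Hermitian $H$, then $O(|\tau|+\log(1/\epsilon))$ controlled calls to $U^{\pm1}$ block-encode $e^{i\tau H}$ to error $\epsilon$.

Both circuits use $U$ as a black box, with polylogarithmic overhead per call.

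**Fact 2** ([BLPS22]). Suppose a computation with random-access gates on $M$ qubits is always supported on strings of Hamming weight at most $s$. It can be simulated step by step on $O(s\log M)$ qubits with polylogarithmic slowdown.

**Smoothed dual averaging.** Dual averaging obtains sparse weights by soft-thresholding $V$. We need an analytic threshold function. For a *resolution* $\Lambda>0$, put $\rho=\Lambda/\ell$ and

$$s(v)=\rho\ln(1+e^{v/\rho}),\qquad S_\lambda(v)=s(v-\lambda)-s(-v-\lambda)\quad(\lambda\ge0).$$

We apply $S_\lambda$ to vectors entrywise. The following properties come from $s'(v)=1/(1+e^{-v/\rho})$ and $s(v)=v^++s(-|v|)$.

- **(S1)** $S_0(v)=v$. Each $S_\lambda$ is odd, with $0\le S_\lambda'\le1$. The value $|S_\lambda(v)|$ is nonincreasing and 1-Lipschitz in $\lambda$.
- **(S2)** $|S_\lambda(v)-\operatorname{sign}(v)(|v|-\lambda)^+|\le\rho\exp(-\big||v|-\lambda\big|/\rho)$.
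- **(S3)** $S_\lambda$ is analytic on the strip $|\operatorname{Im}v|\le\rho$, and $|S_\lambda'|\le2$ there.

## 4 Quantum Algorithm

### 4.1 Quantum input and output model

**Data Input 1** (One-pass oracles). During round $t$, and at no other time, the learner may apply $U_{x^{(t)}}:|j\rangle|\bar0\rangle\mapsto|j\rangle|x^{(t)}_j\rangle$ and its inverse. It may do so both before and after receiving the label.

Predictions are classical numbers. The learner can also be stopped just before it receives $U_{x^{(t)}}$, and must then output the classical vector $w^{(t)}$. For our algorithm this takes time $\tilde O(d)$ and ends the run. Expected regret is defined term by term, with $w^{(t)}$ being the output on stopping in round $t$.

### 4.2 Quantum subroutines

We first describe the memory as a wave function $\psi\in L^2(\mathbb R^d)$, with position $V$ and momenta $P_j=-i\partial_j$. Put $\chi_\sigma(z)=\sigma^{-1/2}\chi(z/\sigma)$. There are two operations.

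- $\mathrm{Shift}(v)$ applies $e^{-i\langle v,P\rangle}$, which replaces $\psi(V)$ by $\psi(V-v)$.
- $\mathrm{Read}(f,\sigma)$, for a real function $f$, is the measurement whose outcome $r\in\mathbb R$ leaves the unnormalized state $\chi_\sigma(r-f(V))\psi(V)$.

Both are implemented using the next lemma. The proofs for this section are in Appendix A.

**Lemma 4.1** (Inner product phase). Let $\|x\|\le1$, $b\in\mathbb R^d$ and $Q,M\ge1$. Let $\pi$ be a positive probability vector with $|x_j|\le M\sqrt{\pi_j}$. Suppose we can query $x$ and $\pi$, prepare $\sum_j\sqrt{\pi_j}|j\rangle$, and block-encode $\operatorname{diag}\big(b_j/(Q\sqrt{\pi_j})\big)$. Then a fixed circuit with $(Q+M)\operatorname{polylog}(QM/\epsilon)$ calls to these black boxes maps $|\bar0\rangle$ to within $\epsilon$ of $e^{i\langle b,x\rangle}|\bar0\rangle$.

The second lemma bounds the disturbance caused by a readout.

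**Lemma 4.2** (Back-action). Fix $j\in[d]$, $\kappa\in\mathbb R$ and $b\in[0,1]$. Suppose that, for all real values of the other coordinates, $f$ extends analytically to $|\operatorname{Im}V_j|\le|\kappa|$, with $|\operatorname{Im}f|\le b\sigma$ there. Then the normalized state $\psi'$ after $\mathrm{Read}(f,\sigma)$ satisfies

$$\mathbb E\|e^{\kappa P_j}\psi'\|^2\le e^{b^2}\|e^{\kappa P_j}\psi\|^2.$$

### 4.3 Quantum algorithm for one-pass sparse online learning

---

**Algorithm 1.** Coherent dual averaging

*Input:* penalty $g$, initial threshold $\lambda_0\in\{0,1\}$, resolution $\Lambda\in[d^{-1/2},\sqrt T]$, noise level $\sigma\in[1/(\ell\sqrt T),1]$, and a rule computing $a_t\in[-1,1]$ from $(\tilde y^{(t)},y^{(t)})$.

Start with $\psi(V)\propto e^{-\|V\|^2/(4\rho^2)}$ and $\eta_0=1/\sqrt T$. For $t=1,\dots,T$:

1. Set $\lambda_t=\lambda_0+gt$ and $\eta_t=\eta_{t-1}$.
2. (Norm check.) If $\lfloor\sqrt T\rfloor$ divides $t-1$, perform $\mathrm{Read}\big(\sqrt{1+\|\eta_{t-1}S_{\lambda_t+\Lambda}(V)\|^2},\,1/\ell\big)$. If the outcome exceeds 4, set $\eta_t=\eta_{t-1}/2$.
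3. If asked to stop, measure $V$ and output $w^{(t)}=\eta_tS_{\lambda_t}(V)$.
4. Receive $U_{x^{(t)}}$. Predict $\tilde y^{(t)}=\mathrm{Read}\big(\langle\eta_tS_{\lambda_t}(V),x^{(t)}\rangle,\,\sigma\big)$.
5. Receive $y^{(t)}$, compute $a_t$, and apply $\mathrm{Shift}(-a_tx^{(t)})$.

---

The *classical twin* of Algorithm 1 treats $V$ as an ordinary vector. It starts at $V^{(1)}=Z\sim N(0,\rho^2I)$, updates $V^{(t+1)}=V^{(t)}-a_tx^{(t)}$, and answers $\mathrm{Read}(f,\sigma)$ with $f(V)+\sigma\xi$. Let $\mathcal G$ be the event that $\|Z\|_\infty\le\Lambda/2$ and every $|\xi|\le\ell/2$. Its complement has negligible probability. Put

$$R=6+\Lambda\sqrt{d/T},\qquad q=\mu\sqrt d+\frac{\sqrt d}{\Lambda}+\frac R\sigma.\tag{1}$$

**Lemma 4.3** (Classical twin). Algorithm 1 and its twin generate the same distribution of classical records. Given the record, $|\psi|^2$ is the conditional density of the twin's $V$. On $\mathcal G$, the twin satisfies $\|\eta_tS_{\lambda_t+\Lambda}(V^{(t)})\|\le6$ and $\|w^{(t)}\|\le R$ for all $t$, and it halves $\eta$ only when $\|\eta_{t-1}S_{\lambda_t+\Lambda}(V^{(t)})\|>3$.

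**Theorem 4.4** (Implementation). Under Assumption 1 and Data Input 1, Algorithm 1 can be implemented on $\tilde O(d)$ qubits in worst-case time $\tilde O(q)$ per round, with no preprocessing. For every adversary and stopping round, the joint law of the record and the measured $V$ is within negligible total variation distance of that of the twin.

The last two terms of $q$ reflect the uncertainty principle: a wider packet is cheaper to shift and more expensive to read.

When outputting $w^{(t)}$, we set to zero all entries with $|V_j|\le\lambda_t-\Lambda/2$, and we output $0$ if the norm exceeds $R+1$. By (S2) and Lemma 4.3, this affects the expected regret negligibly.

## 5 Convergence and Time Complexity Analysis

We use two parameter settings. The *prediction setting* has $\Lambda=1$, with $\lambda_0=1$ if $g>0$ and $d>T$, and $\lambda_0=0$ otherwise. Its guarantee is

$$\mathbb E\,\frac1T\sum_t\Big[h_t(\tilde y^{(t)})+g\|w^{(t)}\|_1\Big]\le\mathbb E\min_{\|u\|\le1}\Big[\frac1T\sum_tL_t(u)+\frac{8\lambda_0\|u\|_1}{T}\Big]+O\Big(\frac1{\sqrt T}\Big).\tag{2}$$

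The term with $\lambda_0$ is $O(1/\sqrt T)$ for every $u$ with at most $T$ nonzero entries. It is also $O(1/\sqrt T)$ at the best comparator when $g\ge1/\sqrt T$, because comparison with $0$ gives $g\|u\|_1=O(1)$. Hence (2) gives $\mathbb E\,\mathit{Regret}_{\rm pred}=O(1/\sqrt T)$ if $g=0$, or $g\ge1/\sqrt T$, or $d\le T$.

The *weight setting* has $\Lambda=\sqrt{T/d}$ and $\lambda_0=0$. Its guarantee is

$$\mathbb E\,\mathit{Regret}_{\rm wt}=O(1/\sqrt T),\qquad\|w^{(t)}\|\le8.\tag{3}$$

All our bounds follow from one lemma. The proofs for this section are in Appendix B.

**Lemma 5.1** (Linearized regret). In either setting, and for any rule $a_t$, the twin satisfies

$$\mathbb E\max_{\|u\|\le1}\Big\{\sum_t\Big[a_t\langle w^{(t)}-u,x^{(t)}\rangle+g\|w^{(t)}\|_1-g\|u\|_1\Big]-2\lambda_0\|u\|_1\Big\}=O(\sqrt T).$$

### 5.1 One-pass algorithm for logistic regression

**Theorem 5.2** (Logistic regression). For the logistic loss, Algorithm 1 achieves (2) in time $\tilde O(\sqrt d+T^{1/4})$ per example. It achieves (3) in time $\tilde O(\mu\sqrt d+d/\sqrt T)$ per example.

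For (3) we take $\sigma=1$ and the perceptron rule. With logistic readout noise, that rule is exactly an unbiased logistic gradient.

### 5.2 One-pass algorithm for SVM

**Theorem 5.3** (Lipschitz losses). For the hinge loss, and for every convex 1-Lipschitz loss with an efficiently computable subgradient, Algorithm 1 achieves (2) in time $\tilde O(\sqrt{d+T})$ per example. It achieves (3) in time $\tilde O(d/\sqrt T+\sqrt T)$ per example.

When $T>d^2$, one can instead run the twin classically in time $O(d)$ per example.

### 5.3 One-pass algorithm for least squares

**Theorem 5.4** (Least squares). For the square loss, (2) is achieved in time $\tilde O(\sqrt d+T^{1/4})$ per example, and (3) in time $\tilde O(\mu\sqrt d+d/\sqrt T)$ per example.

Bounded labels suffice here. We do not need the assumption of [LQRW24] that the algorithm's prediction errors are bounded.

## 6 Lower Bounds

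In this section $g=0$, and $q$ is the maximum number of queries a learner makes in a round. Fix any constant $B\ge1$, and let $d$ and $T$ be sufficiently large in terms of $B$. Implied constants may depend on $B$.

A *good predictor* has $\mathbb E\,\mathit{Regret}_{\rm pred}\le B/\sqrt T$. A *good weight learner* has $\|w^{(t)}\|\le B$ and $\mathbb E\,\mathit{Regret}_{\rm wt}\le B/\sqrt T$ on examples in $\{\pm d^{-1/2}\}^d$, for one of the logistic, hinge and square losses. All our hard instances are oblivious. The proofs are in Appendix C.

**Theorem 6.1** (Optimality). The following hold even with access to all past oracles.

(i) A good predictor for the loss $|z-y|$ has $q=\Omega(\min\{d,\sqrt{d+T}\})$.

(ii) If $T\le d^2$, a good weight learner has $q=\Omega(d/\sqrt T)$.

An *$m$-qubit learner* works under Data Input 1 and carries $m$ qubits, together with an arbitrary classical record, from each round to the next. Its workspace and computation within a round are unlimited.

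**Lemma 6.2** (Information in the record). Fix $\theta\in[-\frac12,\frac12]^d$, and let the $z_j^{(t)}\in\{\pm1\}$ be independent with means $\theta_j$. Suppose an $m$-qubit learner queries $z^{(t)}$ in round $t$. Let $C$ be its complete classical record, including any final measurement, and let $X=\sum_t(z^{(t)}-\theta)$. Then

$$\mathbb E\big\|\mathbb E[X\mid C]\big\|^2\le\mathcal F:=9qT+2\sqrt{md}\;T\lceil\log_2T\rceil.$$

Up to a constant factor, the left side is the trace of the Fisher information of $C$ about $\theta$. Seeing all the data would make it $\Theta(dT)$.

**Theorem 6.3** (Quantum memory is necessary).

(i) If $T\le d^2$, a good $m$-qubit weight learner has $q+\sqrt{md}\log T=\Omega(d)$.

(ii) If $T=\lceil(12Bd)^2\rceil$, a good $0$-qubit predictor for the square loss has $q=\Omega(d)$.

By (i), any asymptotic saving in queries requires $\Omega(d/\log^2T)$ qubits. By Theorems 5.2, 5.4 and 6.1(ii), $\tilde O(d)$ qubits already give the largest possible saving for the logistic and square losses, up to logarithmic factors. In the situation of (ii), Theorem 5.4 uses $\tilde O(\sqrt d)$ queries.

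## 7 Discussion and Conclusion

A quantum speedup for online linear learning does not require storing the stream. The learner can keep its weights in a quantum state, update them without learning the update, and read them only as accurately as the loss demands. This gives optimal costs per example for Lipschitz prediction and for learning logistic or least squares weights from bounded features. For the latter task, the number of qubits is also optimal up to logarithmic factors.

Several questions remain open. Our matching bound for predictions uses the absolute loss, so the hinge and smooth losses may admit cheaper predictions. We do not know whether $\sqrt{md}$ in Lemma 6.2 can be replaced by $\tilde O(m)$, or whether Theorem 6.3(ii) extends to $m>0$. It would also be useful to know how much noise the memory can tolerate over a long stream.

## A Omitted Proofs in Section 4

### A.1 Proof of Lemma 4.1

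Let $Y_j=x_j/\sqrt{\pi_j}$, so that $\sum_j\pi_jY_j^2\le1$. Partition $[d]$ into $J_0=\{j:|Y_j|\le1\}$ and $J_k=\{j:2^{k-1}<|Y_j|\le2^k\}$ for $1\le k\le\lceil\log_2M\rceil$. Markov's inequality gives $\pi(J_k)\le4^{1-k}$.

By Fact 1(i), $\tilde O(2^k)$ calls give a unitary whose flagged component approximates $2^{k-2}\sum_{j\in J_k}\sqrt{\pi_j}|j\rangle$. For $k\le2$, a rotation of the flag suffices.

We can also block-encode the diagonal operator that equals $\frac{b_j}{Q\sqrt{\pi_j}}\cdot\frac{Y_j}{2^k}$ on flagged $j\in J_k$ and zero elsewhere. Conjugating it by that unitary block-encodes an approximation of the real number

$$\frac{2^k}{16Q}\sum_{j\in J_k}b_jx_j.$$

Fact 1(ii) with $\tau=16Q/2^k$ produces the phase $\exp(i\sum_{j\in J_k}b_jx_j)$. The cost is $\tilde O(2^k(1+Q/2^k))=\tilde O(M+Q)$.

Multiply these phases over $k$, taking all internal errors polynomially small in $\epsilon/(QM)$. If the amplitude of $|\bar0\rangle$ is within $\epsilon^2/2$ of the desired phase, then the entire state is within $\epsilon$ of the desired state. ∎

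### A.2 Proof of Lemma 4.2

Assume the right side is finite. By the Paley–Wiener theorem, $e^{\kappa P_j}\psi\in L^2$ exactly when $\psi$ extends analytically in $V_j$ to the strip between $\operatorname{Im}V_j=0$ and $\operatorname{Im}V_j=-\kappa$, with bounded $L^2$ norms on horizontal lines. In that case $(e^{\kappa P_j}\psi)(V)=\psi(V-i\kappa e_j)$. The multiplier $\chi_\sigma(r-f)$ is bounded and analytic on this strip, so it preserves the property.

The density of the outcome cancels the normalization of $\psi'$. Therefore

$$\mathbb E\|e^{\kappa P_j}\psi'\|^2=\int|\psi(V-i\kappa e_j)|^2\int\big|\chi_\sigma\big(r-f(V-i\kappa e_j)\big)\big|^2\,dr\,dV.$$

For real $c$ with $|c|\le1$,

$$\int|\chi(z+ic)|^2dz=\int\frac{dz}{2(\cosh z+\cos c)}=\frac c{\sin c}\le e^{c^2}.\tag{4}$$

So the inner integral is at most $e^{b^2}$. ∎

### A.3 Proof of Lemma 4.3

Initially $|\psi|^2$ is the density of $Z$. A shift translates this density. A readout has outcome density $\int|\psi(V)|^2\chi_\sigma(r-f(V))^2dV$ and changes $|\psi|^2$ by Bayes' rule. The first two claims follow by induction.

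On $\mathcal G$, consider $N=\|\eta S_{\lambda_t+\Lambda}(V)\|$ with the current $\eta$. By (S2), it is negligible at the first check. By (S1), it increases by at most $\eta_0\sqrt T=1$ between checks.

Each check reads $\sqrt{1+N^2}$ with error at most $1/2$. Halving therefore implies $N>3$, and not halving implies $N\le4.5$. By induction, $N\le5.5$ before each check and $N\le4.5$ after it. Finally, (S1) gives $\|w^{(t)}\|\le N+\eta_0\Lambda\sqrt d\le R$. ∎

### A.4 Proof of Theorem 4.4

Put $\beta=1/(\sigma\sqrt T)\in[T^{-1/2},\ell]$. From (1), using $q^2\ge(\sqrt d/\Lambda)(R/\sigma)$, we get

$$q^2/d\ge\max\{\Lambda^{-2},\beta\},\qquad q^2\ge\beta^2T.\tag{5}$$

Steps 1 and 2 concern the exact algorithm. Steps 3–7 approximate it by a circuit.

**Step 1: locating the mass of the examples.** We add the following procedure before each prediction. It does not touch $\psi$.

Let $k$ be the largest odd integer at most $\min\{q,\sqrt d\}$. Prepare a uniform superposition of indices, and flag $j$ with probability $(x^{(t)}_j)^2$. The total flag probability is $p\le1/d$. Amplitude amplification with $O(k)$ queries [BHMT02] raises it to $\sin^2(k\arcsin\sqrt p)=\Theta(k^2p)$. Measure, and if a flagged $j$ appears, increment a counter $n_j$. This happens with probability $\Theta(k^2(x^{(t)}_j)^2/d)$.

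For adapted indicators with sum $n$ and conditional probabilities summing to $\bar n$, both $e^{-n+(1-1/e)\bar n}$ and $e^{n-(e-1)\bar n}$ are supermartingales. So, except with negligible probability, at all times and for all $j$,

$$\sum_{s\le t}(x^{(s)}_j)^2=O\Big(\frac d{k^2}(n_j+\ell)\Big),\qquad\sum_jn_j=O\Big(\frac{Tk^2}d+\ell\Big).$$

Define

$$\omega_j=\frac{q^2}d+\frac{\beta^2d}{k^2}(n_j+\ell),\qquad W=\sum_j\omega_j.$$

By (5), $\beta^2d^2/k^2=O(\ell q^2)$. Hence

$$\beta^2\sum_{s\le t}(x^{(s)}_j)^2=O(\omega_j),\qquad W=O(\ell^2q^2).\tag{6}$$

We store the $n_j$ in a binary tree of partial sums. If $W$ exceeds its bound in (6), the implementation skips the shift.

**Step 2: the momenta stay small.** We claim that, except with negligible probability, before every shift $\psi$ has negligible mass outside

$$\{\,|P_j|\le\ell^3\sqrt{\omega_j}\text{ for all }j\,\}.\tag{7}$$

Fix $j$ and $0<\kappa\le\rho$. By (S3), Lemma 4.2 applies to a prediction with $b=2\kappa\beta|x_j^{(t)}|$, provided $b\le1$.

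It applies to a norm check with $b=2\kappa\ell/\sqrt T$, under the same proviso. Indeed, as a function of $V_j$, the checked quantity is $\sqrt{A+\zeta^2}$, where $A\ge1$ and $|\operatorname{Im}\zeta|\le2\kappa/\sqrt T\le1/2$. The radicand has positive real part, so the root is analytic. Moreover,

$$(\operatorname{Im}\sqrt{A+\zeta^2})^2=\tfrac12\big(|A+\zeta^2|-A-\operatorname{Re}\zeta^2\big)\le(\operatorname{Im}\zeta)^2.$$

Let $\Gamma$ be the sum of the values $b^2$ so far. Shifts commute with $P_j$, and each $b$ is known before its readout. Thus $e^{-\Gamma}\|e^{\pm\kappa P_j}\psi\|^2$, stopped just before $\Gamma$ would exceed 1, is a nonnegative supermartingale. Its initial value is $e^{\kappa^2/(2\rho^2)}\le e$. By the maximal inequality, with probability at least $1-2e^{-\ell/2}$,

$$\|e^{\pm\kappa P_j}\psi\|^2\le e^{2+\ell/2}\quad\text{whenever }\Gamma\le1.$$

At a given time, choose the power of two $\kappa$ with $\frac12<\kappa\ell^2\sqrt{\omega_j}\le1$. Only $O(\ell)$ values can arise, so a union bound covers all of them and all $j$. By (5), $\kappa\le\rho$. There are $O(\sqrt T)$ checks, so (5) and (6) give

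$$\Gamma=O\big(\kappa^2\omega_j+\kappa^2\ell^2/\sqrt T\big)=O(\ell^{-2})\le1.$$

By Markov's inequality, the mass of $|P_j|>\ell^3\sqrt{\omega_j}$ is at most $2e^{2-\ell/2}$. This proves the claim.

**Step 3: finite registers.** We realize $\mathrm{Read}(f,\sigma)$ by preparing a pointer in the state $\chi_\sigma$, applying $e^{-if(V)P_0}$, and measuring the pointer's position. Here $P_0$ is the pointer's momentum. By (4), $\|e^{\pm\sigma P_0}\chi_\sigma\|^2\le e$, so $|P_0|\le\ell/\sigma$ up to negligible mass.

Let $\Delta=2^{-\ell}$. For each coordinate and each pointer, factor

$$L^2(\mathbb R)=\ell_2(\Delta\mathbb Z)\otimes L^2[0,\Delta).$$

Our circuits use only shifts by multiples of $\Delta$ and gates controlled by positions rounded down to $\Delta\mathbb Z$. They therefore act on the first factor alone.

Each initial packet is negligibly close to a truncated step function. Such a function is a finitely supported state tensored with the constant function. We truncate the Gaussians to grid values $|V_j|\le\Lambda/2$ and the pointers to $|r|\le\ell\sigma$. Each discrete state can be prepared in time $\tilde O(1)$ [GR02].

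The second factor need not be stored, since it only adds an independent uniform offset to measured positions. There are polynomially many shifts, each of polynomial length. Hence positions stay polynomially bounded, and registers of $O(\ell)$ qubits never overflow.

We approximate a momentum $P$ by shifts as follows. Let $\mathcal A$ be the degree-$\ell$ Taylor polynomial of $\arcsin$. Its coefficients are nonnegative and sum to less than 2. For a positive $\delta\in\Delta\mathbb Z$, put

$$D_\delta(P)=\mathcal A(\sin\delta P)/\delta.$$

Then $\delta D_\delta(P)/2$ is a linear combination of the shifts $e^{in\delta P}$, $|n|\le\ell$, whose coefficients have total absolute value at most 1. It therefore has a block-encoding made of controlled shifts and gates on ancillas. Also,

$$|D_\delta(p)-p|\le2^{1-\ell}/\delta\quad\text{for }|p|\le1/(2\delta).\tag{8}$$

**Step 4: a data structure for positions.** For every dyadic interval $I$ of indices, dyadic interval $J$ of grid values, and $0\le n\le\ell$, maintain the quantum counter

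$$\sum_{j\in I:\ |V_j|\in J,\ |V_j|>\Delta\lfloor\Lambda/(2\Delta)\rfloor}|V_j/\Delta|^n.$$

These counters are functions of the grid positions alone, so they only change the encoding of the state. A shift of one coordinate updates $\tilde O(1)$ of them reversibly. They all vanish on the truncated initial state.

We store each coordinate with the inverse of its preparation circuit applied, and undo this temporarily on access. The initial memory is then all zeros, so no preprocessing is needed. At most $\tilde O(d)$ memory bits are nonzero at any time, and Fact 2 gives the bound on qubits.

On the relevant range, $S_{\lambda_t+\Lambda}(v)^2$ is negligibly close to a piecewise polynomial in $|v|$ with $O(\ell)$ pieces of degree at most $\ell$:

- For $|v|\le\lambda_t+\Lambda/2$, use $0$, by (S2).
- For $|v|\ge\lambda_t+3\Lambda/2$, use $(|v|-\lambda_t-\Lambda)^2$, by (S2).
- In between, use Taylor expansions on $\ell$ intervals of length $\rho$. These converge geometrically by (S3).

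Let $\nu_j$ be $\eta_t^2$ times this approximation at $V_j$. Each piece is a union of $O(\ell)$ dyadic intervals of grid values. So the counters give $\sum_{j\in I}\nu_j$ coherently in time $\tilde O(1)$, for any dyadic $I$.

**Step 5: implementing Shift.** Take $\pi_j=\omega_j/W$. The tree of Step 1 lets us prepare the corresponding state [GR02]. By (6), $\pi_j=\Omega(1/(\ell^2d))$, so we may take $M=\tilde O(\mu\sqrt d)$.

Let $\delta_j$ be $1/(2\ell^3\sqrt{\omega_j})$ rounded down to the grid. Set $b_j=a_tD_{\delta_j}(P_j)$ and $Q=8\ell^3\sqrt W=\tilde O(q)$. Since $Q\sqrt{\pi_j}\ge2/\delta_j$, Step 3 supplies the block-encoding required by Lemma 4.1.

The resulting circuit touches the memory only through shifts, so it is diagonal in the momenta. We may therefore apply Lemma 4.1 separately at each value of $P$. The circuit implements $\exp(ia_t\sum_jx^{(t)}_jD_{\delta_j}(P_j))$ with negligible error in time $\tilde O(q)$. By (7) and (8), its action on $\psi$ is negligibly far from $\mathrm{Shift}(-a_tx^{(t)})$.

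**Step 6: implementing Read.** For a prediction, let $w=\eta_tS_{\lambda_t}(V)$ and take $\pi_j\propto\nu_j+R^2/d$. Step 4 lets us evaluate this distribution and prepare its state, controlled on $V$.

By Lemma 4.3, $\sum_j\nu_j\le37$ outside a set of positions of negligible expected mass. When this holds, (S1) gives $\pi_j=\Omega(1/d)$ and $w_j^2=O(R^2\pi_j)$.

Let $\delta_0$ be $\sigma/(2\ell)$ rounded down to the grid, and set $b_j=-w_jD_{\delta_0}(P_0)$. The circuit of Lemma 4.1 is now diagonal in $(V,P_0)$. It applies with $Q=O(R\ell/\sigma)$ and $M=O(\mu\sqrt d)$. By (8), it approximates $e^{-i\langle w,x^{(t)}\rangle P_0}$ in time $\tilde O(q)$.

For a norm check, compute $\sqrt{1+\sum_j\nu_j}$ using $\eta_{t-1}$, add its rounded value to the pointer, and uncompute. In both kinds of readout, rounding changes $f$ negligibly. It also changes the state negligibly, since $\|\chi_\sigma(\cdot-f)-\chi_\sigma(\cdot-f')\|\le|f-f'|/\sigma$.

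**Step 7: total error.** Each implemented operation, applied to the state of the exact algorithm, has negligible trace-distance error on average over the record. The adversary and all later operations are channels, so they do not increase this distance. Summing over the $O(T)$ operations proves the theorem. ∎

## B Omitted Proofs in Section 5

It suffices to analyze the twin. After subtracting $h_t(0)$, the regret terms are polynomially bounded in the implementation and have polynomially bounded second moments in the twin. So the error in Theorem 4.4, and the complement of $\mathcal G$, affect their expectations negligibly. We write $\hat y^{(t)}=\langle w^{(t)},x^{(t)}\rangle$.

### B.1 Proof of Lemma 5.1

Let $G(v)=\int_{-\infty}^vs$, so that $\frac12(v^+)^2\le G(v)\le\rho^2e^{v/\rho}$. Put $\phi_\lambda(v)=G(v-\lambda)+G(-v-\lambda)$. This function has three properties.

- $\phi_\lambda'=S_\lambda$. Thus $\phi_\lambda$ is nonnegative with 1-Lipschitz derivative, which implies $\phi_\lambda\ge S_\lambda^2/2$.
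- $\phi_\lambda(v)\ge\frac12((|v|-\lambda)^+)^2$.
- $\partial_\lambda\phi_\lambda(v)=-s(v-\lambda)-s(-v-\lambda)\le-|S_\lambda(v)|$.

Set $F_t=\sum_j\phi_{\lambda_{t-1}}(V_j^{(t)})$. First raising the threshold to $\lambda_t$ and then updating $V$ gives

$$a_t\hat y^{(t)}+g\|w^{(t)}\|_1\le\eta_t(F_t-F_{t+1})+\eta_t/2.$$

For $\|u\|\le1$, the second property and Young's inequality give

$$-\sum_ta_t\langle u,x^{(t)}\rangle=\langle u,V^{(T+1)}-Z\rangle\le\lambda_T\|u\|_1+\frac1{2\eta_T}+\eta_TF_{T+1}-\langle u,Z\rangle.$$

Summing by parts, the sum over $t$ in the lemma is at most

$$\eta_0F_1-\langle u,Z\rangle+\lambda_0\|u\|_1+\frac{\sqrt T}2+\Big[\frac1{2\eta_T}-\sum_t(\eta_{t-1}-\eta_t)F_t\Big].\tag{9}$$

Work on $\mathcal G$. At a halving, Lemma 4.3 and (S1) give $F_t\ge\eta_{t-1}^{-2}$. The subtracted term then pays for the increase $1/(2\eta_{t-1})$ of $1/(2\eta)$. So the bracket is at most $\sqrt T/2$. Three cases cover both parameter settings.

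*Case 1: $\lambda_0=0$ and $d\Lambda^2\le T$.* Here $\|Z\|\le\sqrt T$ and $F_1\le\|Z\|^2/2+2d\rho^2=O(T)$. So (9) is $O(\sqrt T)$.

*Case 2: $\lambda_0=\Lambda=1$.* Here $F_1\le2d\rho^2e^{-\ell/2}\le1$ and $|\langle u,Z\rangle|\le\|u\|_1$. So (9) is at most $2\|u\|_1+O(\sqrt T)$.

*Case 3: $\lambda_0=g=0$ and $\Lambda=1$.* Now $w^{(t)}=\eta_tV^{(t)}$. Let $\Pi$ project onto the span of all $T$ examples. The derivation of (9) also works with $F_t=\|\Pi V^{(t)}\|^2/2$ and with $\Pi Z$ in place of $Z$.

Since $S_\Lambda(Z)$ is negligible, a halving implies $\eta_{t-1}\|V^{(t)}-Z\|\ge2$. The vector $V^{(t)}-Z$ lies in the span, so

$$F_t\ge\tfrac14\|V^{(t)}-Z\|^2-F_1\ge\eta_{t-1}^{-2}-F_1.$$

Consequently (9) is at most $\sqrt T+\eta_0\|\Pi Z\|^2+\|\Pi Z\|$. It remains to show that $\mathbb E\|\Pi Z\|^2=O(T)$.

Fix a sequence $c$ of halving decisions. Consider the run with the same randomness in which these decisions are imposed, and let $\Pi_c$ be its projection. In that run, $x^{(t)}$ depends on $Z$ only through $\langle Z,x^{(s)}\rangle$ for $s<t$. Gram–Schmidt orthogonalization therefore writes $\|\Pi_cZ\|^2/\rho^2$ as a sum of at most $T$ squares of conditionally standard Gaussians. This gives $\mathbb E\exp(\|\Pi_cZ\|^2/(4\rho^2))\le2^{T/2}$.

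The true run is one of at most $2^T$ such runs. Summing over $c$ and using Jensen's inequality gives $\mathbb E\|\Pi Z\|^2=O(\rho^2T)=O(T)$. ∎

### B.2 Proof of Theorem 5.2

For any convex 1-Lipschitz loss, a subgradient $a_t=h_t'(\tilde y^{(t)})$ satisfies

$$h_t(\tilde y^{(t)})-h_t(\langle u,x^{(t)}\rangle)\le a_t\langle w^{(t)}-u,x^{(t)}\rangle+\sigma a_t\xi_t.\tag{10}$$

Suppose $h_t'$ is also 1-Lipschitz, as it is for the logistic loss. The noise $\xi_t$ is centered and independent of $h_t'(\hat y^{(t)})$, so

$$\mathbb E[\sigma a_t\xi_t]=\sigma\,\mathbb E\big[(h_t'(\hat y^{(t)}+\sigma\xi_t)-h_t'(\hat y^{(t)}))\xi_t\big]=O(\sigma^2).$$

Take $\sigma=T^{-1/4}$. Lemma 5.1 gives (2), and (1) gives $q=O(\sqrt d+T^{1/4})$.

For (3), take $\sigma=1$ and $a_t=-y^{(t)}\mathbf 1[y^{(t)}\tilde y^{(t)}<0]$. Condition on $Z$ and on everything preceding $\xi_t$. Then

$$\mathbb E\,a_t=-\frac{y^{(t)}}{1+e^{y^{(t)}\hat y^{(t)}}}=h_t'(\hat y^{(t)}).$$

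So $\zeta_t=h_t'(\hat y^{(t)})-a_t$ is a martingale difference of bounded variance. By convexity, $T\cdot\mathit{Regret}_{\rm wt}$ is at most the maximum in Lemma 5.1 plus

$$\sum_t\zeta_t\hat y^{(t)}+\Big\|\sum_t\zeta_tx^{(t)}\Big\|.\tag{11}$$

The first term has mean zero, and the second has mean $O(\sqrt T)$. Finally, $R=7$ and $q=O(\mu\sqrt d+d/\sqrt T)$. ∎

### B.3 Proof of Theorem 5.3

Use (10) with $\sigma=T^{-1/2}$. The last term of (10) has expectation $O(\sigma)$, and so does $|h_t(\hat y^{(t)})-h_t(\tilde y^{(t)})|$. Lemma 5.1 gives (2) and (3) in their respective settings. The values of $q$ are $O(\sqrt d+\sqrt T)$ and $O(\sqrt d+d/\sqrt T+\sqrt T)=O(d/\sqrt T+\sqrt T)$. ∎

### B.4 Proof of Theorem 5.4

For (2), let $\bar h(z,y)$ equal $(z-y)^2$ on $[-1,1]$, continued by its tangent lines outside this interval. Then $\bar h/4$ is convex and 1-Lipschitz, with 1-Lipschitz derivative. Apply the first part of B.2 to this loss with penalty $g/4$, and clip each announced prediction to $[-1,1]$. The square loss of the clipped prediction is at most $\bar h$ of the unclipped one. The two losses agree on all comparators. Multiplying by 4 gives (2).

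For (3), use the loss $h/18$, the penalty $g/18$, and $\sigma=1/\ell$. Let $a_t$ be $(\tilde y^{(t)}-y^{(t)})/9$ clipped to $[-1,1]$. On $\mathcal G$ we have $|\tilde y^{(t)}|\le7.5$, so no clipping occurs. The unclipped value is an unbiased estimate of the derivative at $\hat y^{(t)}$, with bounded variance. The argument at (11) therefore applies, and $q=O(\mu\sqrt d+d/\sqrt T+\ell)$. ∎

## C Omitted Proofs in Section 6

### C.1 A hard distribution

Let $1/d\le\gamma\le1/2$, and draw $\theta$ uniformly from $[-\gamma,\gamma]^d$. Draw $z^{(t)}$ as in Lemma 6.2 and independent uniform labels $y^{(t)}\in\{\pm1\}$. Set $x^{(t)}=y^{(t)}z^{(t)}/\sqrt d$. Let $\mathcal L(w)$ be the expected loss of $w$ given $\theta$.

Each of the logistic, hinge and square losses is $\varphi(y\langle w,x\rangle)$ for a convex $\varphi$. In each case $c=-\varphi'(0)\ge1/2$, and $\varphi(r)\le\varphi(0)-cr+cr^2/2$ for $|r|\le1$.

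Consider $u=\theta/(2\gamma\sqrt d)$, which has norm at most $1/2$. Given $\theta$, its margin $r=y\langle u,x\rangle$ has mean $\bar r=\|\theta\|^2/(2\gamma d)\le1/4$. Its second moment is at most $\bar r/(2\gamma d)+\bar r^2\le\bar r$. Since $\mathbb E\bar r=\gamma/6$,

$$\mathbb E\,\mathcal L(u)\le\varphi(0)-c\gamma/12.\tag{12}$$

Now let $T\le d^2$ and $\gamma=48B/\sqrt T$. Stop a good weight learner at a uniformly random round, and call its output $w$. Then $\mathbb E[\mathcal L(w)-\mathcal L(u)]\le B/\sqrt T\le c\gamma/24$. Convexity gives $\mathcal L(w)\ge\varphi(0)-c\langle w,\theta\rangle/\sqrt d$. Together with (12), this yields

$$\mathbb E\langle w,\theta\rangle\ge\gamma\sqrt d/24.\tag{13}$$

The labels are independent of $(\theta,z)$. We may therefore regard them as the learner's own randomness, and its queries as queries to $z$.

### C.2 Proof of Theorem 6.1

**(i)** We prove the bounds $\Omega(\sqrt d)$ and $\Omega(\min\{d,\sqrt T\})$ separately.

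Divide the rounds into $k=\lceil T/b\rceil\le2T/b$ blocks of length at most $b=\lceil64B^2\rceil$. Each block receives an independent uniform index $j$. In its rounds, set $x^{(t)}=\varepsilon_te_j$ and $y^{(t)}=\varepsilon_t/\sqrt k$, with independent uniform signs $\varepsilon_t$. The comparator equal to $1/\sqrt k$ on the chosen indices has zero loss.

Replace the examples of the current block by zero, keeping the labels. By the hybrid argument of [BBBV97], this changes the learner's state by at most $2bq/\sqrt d$ on average over $j$. It also makes $\tilde y^{(t)}$ independent of $\varepsilon_t$. Hence $q\le\sqrt d/(8b)$ would imply $\Pr[\varepsilon_t\tilde y^{(t)}\le0]\ge1/4$. The regret would then be at least $1/(4\sqrt k)>B/\sqrt T$.

For the second bound, let $\gamma$ be the least number at least $4B/\sqrt T$ for which $d(1+\gamma)/2$ is an integer. Then $\gamma\le4B/\sqrt T+2/d$. In each round, independently draw a uniform $y^{(t)}\in\{\pm\gamma\}$ and a uniform $z\in\{\pm1\}^d$ with average $y^{(t)}$. Set $x^{(t)}=z/\sqrt d$. The comparator $(1,\dots,1)/\sqrt d$ has zero loss.

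Distinguishing Hamming weights $d(1\pm\gamma)/2$ with success probability $2/3$ requires $\Omega(1/\gamma)$ queries [NW99]. By symmetry, this also holds on average. With fewer queries, the regret is at least $\gamma/3>B/\sqrt T$.

**(ii)** We apply an adversary argument [Amb02] to C.1. Generate $z^{(t)}_j$ as the sign of $\theta_j-U_{tj}$, with independent $U_{tj}$ uniform on $[-1,1]$. Let $z^{[j]}$ be the data obtained by resampling only $\theta_j$.

The pair $(z,z^{[j]})$ is exchangeable, and its members differ only in coordinate $j$ of the examples. Given either member, each such entry differs with probability at most $2\gamma/(1-\gamma)\le4\gamma$.

Purify the learner, write $\psi_z$ for its state, and let

$$\mathcal D=\sum_j\mathbb E\|\psi_z-\psi_{z^{[j]}}\|^2.$$

A query increases a squared distance by at most $2\|\Pi\psi_z\|^2+2\|\Pi\psi_{z^{[j]}}\|^2$, where $\Pi$ projects onto queries to differing entries. Averaging and summing over $j$, it increases $\mathcal D$ by at most $16\gamma$.

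Since $z^{[j]}$ is independent of $\theta_j$, the output on $z^{[j]}$ has zero correlation with $\theta_j$. For the observable $\hat w_j$ giving the $j$-th output entry,

$$|\langle\psi|\hat w_j|\psi\rangle-\langle\psi'|\hat w_j|\psi'\rangle|\le\|\psi-\psi'\|\big(\|\hat w_j\psi\|+\|\hat w_j\psi'\|\big).$$

Cauchy–Schwarz now gives $\mathbb E\langle w,\theta\rangle\le2\gamma B\sqrt{\mathcal D}\le8\gamma B\sqrt{\gamma qT}$. By (13), $qT=\Omega(d/\gamma)$, that is, $q=\Omega(d/\sqrt T)$. ∎

### C.3 Proof of Lemma 6.2

For an interval $I$ of rounds, let $X_I=\sum_{t\in I}(z^{(t)}-\theta)$ and $M_I=\mathbb E[X_I\mid C]$.

**Single rounds.** For each record $c$, we have $\Pr[C=c\mid z]=\|f(z)\|^2$ for a vector-valued polynomial $f$ of degree at most $qT$ [BBC+01].

For an entry $i=(t,j)$, let $\zeta_i=z^{(t)}_j-\theta_j$, and let $f_i$ be $f$ averaged over that entry. Then $\mathbb E[\zeta_i\|f_i\|^2]=0$, $|\zeta_i|\le3/2$, and $\mathbb E\|f_i\|^2\le\mathbb E\|f\|^2$. Therefore

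$$\big|\mathbb E[\zeta_i\|f\|^2]\big|\le\tfrac32\,\mathbb E\big[\|f-f_i\|(\|f\|+\|f_i\|)\big]\le3\sqrt{\mathbb E\|f-f_i\|^2\;\mathbb E\|f\|^2}.$$

Expansion in the orthogonal basis of products of the $\zeta_i$ gives $\sum_i\mathbb E\|f-f_i\|^2\le qT\,\mathbb E\|f\|^2$. By Bayes' rule, $\mathbb E[\zeta_i\mid c]=\mathbb E[\zeta_i\|f\|^2]/\mathbb E\|f\|^2$. Hence, for every record,

$$\sum_t\|M_{\{t\}}\|^2\le9qT.\tag{14}$$

**Adjacent intervals.** Suppose $J$ begins immediately after $I$ ends. We show that

$$\mathbb E\langle M_I,M_J\rangle\le\sqrt{2md\,|I||J|}.\tag{15}$$

Split the record as $C=(C_1,C_2)$ at the end of $I$, and condition on $C_1$. Let $\varrho_z$ be the memory state at that moment, given also the past data, and put $\varrho=\mathbb E[\varrho_z\mid C_1]$. On the support of $\varrho$, define the Hermitian matrices

$$A_j=\varrho^{-1/2}\,\mathbb E[X_{I,j}\varrho_z\mid C_1]\,\varrho^{-1/2}.$$

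The map that sends $X_{I,j}$ to $A_j$ is positive and unital. Kadison's inequality therefore gives

$$\operatorname{tr}(\varrho A_j^2)\le\mathbb E[X_{I,j}^2\mid C_1].\tag{16}$$

The future examples are independent of the past, and the past oracles are no longer available. So $C_2$ is the outcome of a POVM $\{E_c\}$ on the memory that depends only on $C_1$. By Bayes' rule,

$$M_{I,j}=\operatorname{tr}(\tau A_j),\qquad\tau=\frac{\varrho^{1/2}E_{C_2}\varrho^{1/2}}{\operatorname{tr}(\varrho E_{C_2})}.$$

Here $\tau$ is a density matrix with $\mathbb E[\tau\mid C_1]=\varrho$.

For $\alpha>0$, put

$$H=\alpha\sum_jX_{J,j}A_j-\frac{\alpha^2|J|}2\sum_jA_j^2.$$

The variables $X_{J,j}$ are independent of one another and of $C_1$. Hoeffding's lemma, applied to each eigenvalue, gives $\log\mathbb E\,e^{\alpha X_{J,j}A_j}\preceq\alpha^2|J|A_j^2/2$.

For a fixed Hermitian $H_0$ and independent Hermitian $Y_j$, Lieb's theorem gives

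$$\mathbb E\operatorname{tr}\exp\Big(H_0+\sum_jY_j\Big)\le\operatorname{tr}\exp\Big(H_0+\sum_j\log\mathbb Ee^{Y_j}\Big);$$

see [Tro12, Section 3]. Thus $\mathbb E[\operatorname{tr}e^H\mid C_1]\le2^m$, and

$$\mathbb E\operatorname{tr}(\tau H)\le\mathbb E\,\lambda_{\max}(H)\le m.$$

Using (16) and $\mathbb E\|X_I\|^2\le d|I|$, we obtain

$$\mathbb E\langle M_I,M_J\rangle=\mathbb E\langle M_I,X_J\rangle\le\frac m\alpha+\frac{\alpha d\,|I||J|}2.$$

Optimizing over $\alpha$ proves (15).

**Combining the bounds.** Bisect $[T]$ recursively. By (15), each merge satisfies

$$\mathbb E\|M_{I\cup J}\|^2\le\mathbb E\|M_I\|^2+\mathbb E\|M_J\|^2+2\sqrt{md}\,(|I|+|J|).$$

There are $\lceil\log_2T\rceil$ levels, and (14) bounds the contribution of the leaves. ∎

### C.4 Proof of Theorem 6.3

Use the distribution of C.1, and let $w$ be any bounded vector-valued function of the record. Integration by parts in $\theta_j$ gives

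$$\mathbb E[\theta_jw_j]=\mathbb E\Big[\frac{\gamma^2-\theta_j^2}2\,\partial_{\theta_j}\mathbb E_\theta w_j\Big],\qquad\partial_{\theta_j}\mathbb E_\theta w_j=\frac{\mathbb E_\theta\big[w_j\,\mathbb E_\theta[X_j\mid C]\big]}{1-\theta_j^2}.$$

Since $(\gamma^2-\theta_j^2)/(1-\theta_j^2)\le\gamma^2$, Cauchy–Schwarz and Lemma 6.2 give

$$\mathbb E\langle w,\theta\rangle\le\frac{\gamma^2}2\sqrt{\mathcal F\cdot\mathbb E\|w\|^2}.\tag{17}$$

**(i)** By (13) and (17), $\mathcal F\ge d/(12B\gamma)^2=\Omega(dT)$. Dividing by $T$ proves the claim.

**(ii)** Take $\gamma=1/d$. We may assume that the predictions lie in $[-1,1]$. Fix a round $t$. For $v\in\{\pm1\}^d$, let $f(v)$ be the mean prediction on the example $v/\sqrt d$, given the earlier record. Since $m=0$, the function $f$ is determined by that record. Write $\hat f$ for its Fourier coefficients and $\|f\|$ for its $L^2$ norm under the uniform distribution.

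Given $\theta$ and $y$, the density of $v$ relative to the uniform distribution is $\prod_j(1+y\theta_jv_j)\ge(1-1/d)^d\ge1/4$. So, given $\theta$ and the record, $\mathbb Ef^2\ge\|f\|^2/4$. Also,

$$\mathbb E[yf]=\sum_{|A|\text{ odd}}\hat f(A)\prod_{j\in A}\theta_j\le\sum_j\hat f(\{j\})\theta_j+d^{-3/2}\|f\|,$$

where we used Cauchy–Schwarz and $\|\theta\|^2\le1/d$.

Apply (17) to $w_j=\hat f(\{j\})$, with $\mathcal F=9qT$. Put $N^2=\mathbb E\|f\|^2$ and $\alpha=\frac32\sqrt{qT}/d^2+d^{-3/2}$. By Jensen's inequality, the expected loss in round $t$ is at least

$$1-2\alpha N+N^2/4\ge1-4\alpha^2\ge1-\frac{18qT}{d^4}-\frac8{d^3}.$$

By (12) with $c=2$, the comparator's expected loss is at most $1-1/(6d)$. The permitted regret is $B/\sqrt T\le1/(12d)$. Therefore $18qT/d^4+8/d^3\ge1/(12d)$, and $q=\Omega(d^3/T)=\Omega(d)$. ∎
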